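# The Rank One Variable Metric Method Can Fail to Converge Superlinearly for Almost All Initial Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritter's local convergence theorem for variable metric methods with step size one covers every member of his class except the symmetric rank one method. We ask how large the set of initial data can be for which this member fails. The method is taken without safeguards, in exact arithmetic, and in dimension $n\ge 2$.

Given any rate of convergence, we construct a smooth uniformly convex function, arbitrarily close to a quadratic, on which the method either breaks down or misses that rate for almost every initial point and matrix. On an open set of initial data, whose probability can be made arbitrarily close to one, there is no breakdown and the iterates are unbounded. For a residual set of the uniformly convex functions with given bounds on the Hessian and its Lipschitz constant, the conclusion of Ritter's theorem holds for this method only on a null set.

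**AMS Subject Classification:** 90C53, 90C30, 65K05

**Key Words:** Unconstrained minimization, variable metric method, symmetric rank one update, local convergence, divergence.

## Significance and Explanation

The denominator of the rank one update can vanish. For this reason the update is usually safeguarded or left out of convergence theorems. On a quadratic function the difficulty arises only for exceptional starting values, and one might expect a random start to avoid it on any well conditioned function.

This paper shows that the expectation is wrong. The cause is a property for which the method is valued: it minimizes a quadratic exactly, and in doing so forgets where it started. Nearly all starting values can therefore be led to the same bad step.

## 1. Introduction

Broyden, Dennis and Moré [2] proved that the BFGS and DFP methods converge locally and superlinearly with step size one. Ritter [10] extended this to a class of updates with parameters $\beta_1,\beta_2$, under the single condition $\beta_1+\beta_2\ne0$. The remaining member is the symmetric rank one method (see Broyden [1]), which he sets aside as numerically unstable. It is well known that this method can break down even on a quadratic [9, Section 6.2]. There, however, the bad initial data form a null set. This leaves open whether Ritter's theorem holds for the excluded member once a null set, or a small proportion, of the initial data is discarded.

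The published convergence results for the rank one method on nonquadratic functions alter the method or make assumptions about its iterates. Conn, Gould and Toint [4] and Kelley and Sachs [5] use uniform linear independence of the steps and control of the denominators. Khalfan, Byrd and Schnabel [6], [3] obtain $(n+1)$-step superlinear convergence for safeguarded line search and trust region methods with bounded matrices. Ye, Lin, Zhang and Chang [12] rescale the matrix before each update.

We show that for $n\ge2$ the question has a negative answer in a strong sense. There is a $C^\infty$ function, arbitrarily close to $\frac12\|x\|^2$, for which the unsafeguarded method converges superlinearly only from a null set of initial data. The iterates are unbounded on an open set, and this set nearly fills certain arbitrarily small neighborhoods of the exact data (Theorem 1). For another such function the method stalls at nonstationary points on an equally large set (Theorem 2). Failure of Ritter's conclusion for almost all initial data is also typical, in the sense of Baire category, among uniformly convex functions with given bounds on the Hessian and its Lipschitz constant (Theorem 3).

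Adding small local corrections to a quadratic is an established way to obtain counterexamples for variable metric methods. Recent instances are due to Xu and Hu [11] and to Liu, Wang, Wen, Zhang and Yuan [8]; see also Liu, Li and Wen [7]. These examples realize one prescribed trajectory. Our task is to control almost all trajectories at once. We use finite termination to bring their last points onto a common line, and then a very short step to make them nearly coincide. The passage to the limit is the classical condensation of singularities. We know of no earlier example in which the rank one method fails on an open set of initial data arbitrarily near the solution.

## 2. Preliminary results

Let $n\ge2$. For a function $F$ on $E^n$ we write $g_j=\nabla F(x_j)$ and denote the Hessian by $G(x)$. A prime denotes transposition and norms are Euclidean. For symmetric matrices, $A\ge B$ and $A>B$ mean that $A-B$ is positive semidefinite and positive definite, respectively.

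Ritter assumes that $F$ is twice continuously differentiable near a stationary point $z$, that $G=G(z)>0$, and that $\|G(x)-G\|\le L\|x-z\|$ near $z$. Our examples satisfy these conditions on all of $E^n$.

A *pair* $(x_0,H_0)$ consists of a point and a nonsingular symmetric matrix. "Almost every" refers to Lebesgue measure. Put

$$V(F,\delta,\delta^*)=\{(x_0,H_0):\ \|H_0-G^{-1}\|\le\delta,\ \|x_0-z\|\le\delta^*\}.$$

The theorem of [10] says that, if $\beta_1+\beta_2\ne0$, there are $\delta,\delta^*>0$ with the following property. From every pair in $V(F,\delta,\delta^*)$ the method is well defined and either terminates at $z$ or converges superlinearly to $z$, with $\{H_j\}$ and $\{H_j^{-1}\}$ bounded.

Let $s_j=H_jg_j$ and $y_j=g_j-g_{j+1}$. For $\beta_1+\beta_2=0$ the correction to $H_j$ is

$$\frac{(s_j-H_jy_j)(s_j-H_jy_j)'}{(s_j-H_jy_j)'y_j}.$$

Since $s_j-H_jy_j=H_jg_{j+1}$, the method takes the following form.

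**Algorithm**

*Step 0:* Choose a pair $(x_0,H_0)$ with $g_0\ne0$ and put $j=0$.

*Step 1:* Put $x_{j+1}=x_j-H_jg_j$. If $g_{j+1}=0$, the algorithm *terminates*.

*Step 2:* Compute

$$a_j=g_{j+1}'(x_j-x_{j+1}),\qquad b_j=g_{j+1}'H_jg_{j+1}.\tag{2.1}$$

If $a_j=b_j$ or $a_j=0$, the algorithm *breaks down*. Otherwise put

$$H_{j+1}=H_j+\frac{H_jg_{j+1}g_{j+1}'H_j}{a_j-b_j},\tag{2.2}$$

increase $j$ by one and return to Step 1.

With $\alpha_j=a_j/(a_j-b_j)$, formula (2.2) gives

$$s_{j+1}=\alpha_jH_jg_{j+1},\qquad \det H_{j+1}=\alpha_j\det H_j.\tag{2.3}$$

Thus $a_j=b_j$ leaves the update undefined, while $a_j=0\ne b_j$ would make the next step zero. All matrices produced are nonsingular. If $H_j>0$ and $\alpha_j>0$, then $H_{j+1}>0$. A finite piece of a trajectory along which the algorithm has not stopped depends continuously on the pair and on $\nabla F$.

Suppose now that $F$ is a quadratic with nonsingular Hessian $G$ and stationary point $z$, and put $K_j=H_j-G^{-1}$. We call the triple $(g_0,H_0,G)$ *regular* if the algorithm carries out $n$ updates. Regularity is an open condition. Multiplying $g_0$ by $t\ne0$ multiplies every $x_j-z$ by $t$ and leaves the matrices unchanged.

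Write $H_0=H+\theta dd'$, where $s_0$ is a nonzero multiple of $d$. This is always possible with $\theta=0$. Put

$$L_i=\operatorname{span}\{d,HGd,\dots,(HG)^{i-1}d\}.$$

The finite termination and the monotonicity in the next lemma are classical; see [9, Theorem 6.1] and [12, Lemma 1].

**Lemma 1**

i) At most $n$ updates are carried out, and $x_{j+1}-z=-K_jg_0$. For a regular triple, $H_n=G^{-1}$ and $x_{n+1}=z$.

ii) For a regular triple, $x_n-z$ lies on the line orthogonal to $GL_{n-1}$. This line does not depend on $\theta$.

iii) If $K_0>0$, then $0\le K_{j+1}\le K_j$. If moreover $L_n=E^n$ and all matrices between $G^{-1}$ and $H_0$ are nonsingular, then the triple is regular.

iv) For each $H_0$, almost every $(g_0,G)$ gives a regular triple. For each $G$, almost every $(g_0,H_0)$ does.

*Proof:*

Since $y_j=Gs_j$, we have $H_jg_{j+1}=-K_jy_j$ and $a_j-b_j=-y_j'K_jy_j$. Hence

$$K_{j+1}=K_j-\frac{K_jy_jy_j'K_j}{y_j'K_jy_j}.\tag{2.4}$$

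Each update keeps the kernel of $K_j$ and adds to it the new vector $y_j$. Also $x_{j+1}-z=-K_jg_j$, and $g_0-g_j=y_0+\dots+y_{j-1}$ lies in that kernel. This proves i).

We claim that, as long as $H_j$ is defined,

$$s_j-c_j(HG)^jd\in L_j\quad\text{for some }c_j\ne0.\tag{2.5}$$

This holds for $j=0$, with $L_0=\{0\}$. Assume it for the indices below $j$. By (2.2) and (2.3), the range of $H_{j-1}-H$ lies in the span of $d,s_1,\dots,s_{j-1}$, and hence in $L_j$. Moreover $Hg_0\in L_1$ and

$$Hg_j=Hg_0-HG(s_0+\dots+s_{j-1}).$$

So $s_j=\alpha_{j-1}H_{j-1}g_j$ satisfies (2.5) with $c_j=-\alpha_{j-1}c_{j-1}$.

For a regular triple, $s_0,\dots,s_{n-2}$ are therefore a basis of $L_{n-1}$. For $i\le n-2$ we have $(x_n-z)'Gs_i=-g_0'K_{n-1}y_i=0$. This proves ii).

If $K_j\ge0$, then (2.4) can be written as

$$\xi'K_{j+1}\xi=\min_t\,(\xi-ty_j)'K_j(\xi-ty_j).\tag{2.6}$$

So $K_0>0$ implies $0\le K_{j+1}\le K_j$ and $\ker K_j=\operatorname{span}\{y_0,\dots,y_{j-1}\}$. Suppose that $L_n=E^n$ and that $j<n$ updates have been made. By (2.5), $y_j\notin\ker K_j$. Hence $g_{j+1}\ne0$ and $a_j\ne b_j$. The matrix (2.2) lies between $G^{-1}$ and $H_0$, so it is nonsingular, and $a_j\ne0$ by (2.3). This proves iii).

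The numbers $a_j$ and $a_j-b_j$, $j<n$, are rational functions of the triple. It is thus enough to exhibit one regular triple in each case of iv). Work in an eigenbasis of the given matrix. Take $K_0>0$ small, diagonal and such that $H_0G$ has distinct eigenvalues, and take $g_0$ without zero coordinates. Then iii) applies. ∎

We call $F\in C^\infty(E^n)$ *admissible* if $G(x)>0$ everywhere and $F$ coincides with one quadratic $Q$ both near its minimizer $z$ and outside some ball. The Hessian of $Q$ is $G=G(z)$. We denote by $U(F)$ the interior of the set where $F=Q$.

For two smooth uniformly convex functions with minimizers $z$ and $\tilde z$, put

$$\rho_m(F,\tilde F)=\|z-\tilde z\|+\sum_{i=2}^m\sup_x\|D^i(F-\tilde F)(x)\|.$$

If both are admissible, then $\|G-\tilde G\|\le\rho_2(F,\tilde F)$, because $G$ and $\tilde G$ are also their Hessians at distant points.

Let $F$ be admissible and let $X$ be a compact set with $z\notin X$. Radii $r,R$ with $0<4r<R$ are *suitable* for $F$ and $X$ if the shell $2r<\|x-z\|<R/2$ contains $X$ and the complement of $U(F)$. Such radii always exist.

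For each $r,R$ fix a smooth function $\chi$ that equals one for $\|\xi\|\le r$ and for $\|\xi\|\ge R$, and vanishes for $2r\le\|\xi\|\le R/2$. The *modification* of $F$ with data $(v,\tilde G)$ is

$$\tilde F(x)=F(x)+\chi(x-z)\left[v'(x-z)+\tfrac12(x-z)'(\tilde G-G)(x-z)\right].\tag{2.7}$$

It equals $F$ near $X$. For $\|x-z\|\le r$ and for $\|x-z\|\ge R$ it equals a quadratic $\tilde Q$ with Hessian $\tilde G$ and $\nabla\tilde Q(z)=v$.

**Lemma 2**

Let $G(x)\ge\mu I>0$ for all $x$, and let $m\ge2$ and $\kappa>0$. There is a number $\sigma>0$, depending only on $r,R,m,\kappa,\mu$, with the following property. If $\|v\|\le\sigma$ and $\|\tilde G-G\|\le\sigma$, then $\tilde F$ is admissible, its Hessian is at least $\frac\mu2I$, its minimizer is $\tilde z=z-\tilde G^{-1}v$, and $\rho_m(F,\tilde F)<\kappa$.

*Proof:*

Since $\chi=1$ outside a bounded set, the derivatives of orders $2,\dots,m$ of the added term are bounded by $c(r,R,m)\sigma$. For small $\sigma$ this gives the bound on the Hessian, and then $\|\tilde G^{-1}v\|\le2\sigma/\mu<r$. The minimizer of $\tilde Q$ therefore lies in the ball where $\tilde F=\tilde Q$. The assertions follow. ∎

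## 3. Divergence

Let $F$ be admissible and let $T(F)$ be the set of pairs for which the algorithm terminates. If it does so with $x_{N+1}=z$, we call $\bar x=x_N$ the *last point* and $\bar H=H_N$ the *last matrix* of the pair.

Let $A(F)$ be the set of those pairs in $T(F)$ for which $N\ge n$, the points $x_{N-n},\dots,x_N$ lie in $U(F)$, and $(g_{N-n},H_{N-n},G)$ is regular. By Lemma 1, $A(F)$ is open, $N$ is locally constant on it, and $\bar H=G^{-1}$ there.

A *compact family* is a finite union $C$ of compact subsets of $T(F)$, on each of which $N$ is constant. On such a family $\bar x$ and $\bar H$ are continuous. The points $x_0,\dots,x_N$ of its trajectories form a compact set $X(F,C)$ that does not contain $z$. Every compact subset of $A(F)$ is a compact family. By inner regularity, compact families exhaust $T(F)$ with respect to any finite Borel measure.

Suppose that $F$ is modified with data $(v,\tilde G)$, $v\neq0$, and with radii suitable for $X(F,C)$. Every trajectory from $C$ then arrives at $z$ as before, but finds the gradient $v$ there. The quantities (2.1) and the next matrix are

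$$a=v'(\bar x-z),\qquad b=v'\bar Hv,\qquad \hat H=\bar H+\frac{\bar Hvv'\bar H}{a-b}.\tag{3.1}$$

We call the points and matrices computed after the arrival at $z$ *additional*.

In the next three lemmas $F$ is admissible, $X$ is a compact set with $z\notin X$, and $m\ge2$ and $\kappa>0$ are arbitrary. The first lemma brings nearly all terminating trajectories onto one half-line.

**Lemma 3**

Let $\nu^*$ be a finite Borel measure on the pairs. Let $C_0\subset A(F)$ be compact, possibly empty, with last points on a line through $z$. There are a compact family $C\subset T(F)$ and an admissible function $\tilde F$ such that

i) $\rho_m(F,\tilde F)<\kappa$, and $\tilde F=F$ near $X\cup X(F,C)$;

ii) $C$ contains a neighborhood of $C_0$, and $\nu^*(T(F)\setminus C)<\kappa$;

iii) $C\subset A(\tilde F)$, and its last points with respect to $\tilde F$ lie on a half-line issuing from $\tilde z$;

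iv) for the pairs in $C_0$ all additional matrices are positive definite.

*Proof:*

Choose a compact family $C_1$ that contains a neighborhood of $C_0$ and satisfies $\nu^*(T(F)\setminus C_1)<\kappa/3$. Choose radii suitable for $X\cup X(F,C_1)$, and take $\sigma$ from Lemma 2 with $\kappa/2$ in place of $\kappa$. Consider the condition

$$v'(\bar x-z)\ne0\quad\text{and}\quad(v,\bar H,\tilde G)\text{ is regular}.\tag{3.2}$$

By Lemma 1 iv), each pair in $C_1$ satisfies (3.2) for almost every $(v,\tilde G)$. Fubini's theorem gives a choice of $(v,\tilde G)$ with $0<\tilde G-G\le\sigma I$ for which (3.2) holds $\nu^*$-almost everywhere on $C_1$. We can require in addition that $(v,G^{-1},\tilde G)$ be regular and that $v$ not be orthogonal to the given line.

Then (3.2) holds on a compact neighborhood $P\subset A(F)\cap C_1$ of $C_0$. Choose a compact set $C_2$ with $P\subset C_2\subset C_1$ and $\nu^*(C_1\setminus C_2)<\kappa/3$ on which (3.2) holds everywhere.

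Let $F_1$ be the modification with data $(tv,\tilde G)$, and let $z_1$ be its minimizer. For small $t>0$ there is no breakdown at $z$, and by (3.1)

$$\hat H=\bar H+\frac{t\,\bar Hvv'\bar H}{v'(\bar x-z)-t\,v'\bar Hv}\longrightarrow\bar H\qquad(t\to0)$$

uniformly on $C_2$. By compactness, $(tv,\hat H,\tilde G)$ is regular for all pairs in $C_2$ if $t$ is small. The iterates generated for $\tilde Q$ from $(z,\hat H)$ lie within $O(t)$ of $z$, so they are also the iterates for $F_1$. Hence $C_2\subset A(F_1)$.

Now consider the pairs in $C_2$ with $\bar H=G^{-1}$. For them $\hat H=G^{-1}+\theta dd'$ with $d=G^{-1}v$, and the step taken from $z$ is a multiple of $d$. Only $\theta$ depends on the pair. By Lemma 1 ii), their new last points $\bar x_1$ lie on one line through $z_1$. As $t\to0$, the vectors $(\bar x_1-z_1)/t$ tend uniformly to the nonzero vector belonging to $\hat H=G^{-1}$. For small $t$ the points $\bar x_1$ therefore lie on one half-line. For small $t$ we also have $\hat H>\tilde G^{-1}$, so that the additional matrices are positive definite by Lemma 1 iii).

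Fix such a $t$ and repeat the argument for $F_1$, with $C_2$ in place of $C_1$. The last points of $P$ now lie on a line, so (3.2) can be required on all of $P$. We obtain $\tilde F$ and a compact set $C$ with $P\subset C\subset C_2$ and $\nu^*(C_2\setminus C)<\kappa/3$. Since $C\subset A(F_1)$, the preceding paragraph applies this time to every pair in $C$. ∎

By (2.3), a long step requires $a$ to be extremely close to $b$. Since $a$ varies with the last point, the position on the half-line must first be made nearly irrelevant. This is done by a very short step.

**Lemma 4**

Let $C\subset A(F)$ be compact, with last points on a half-line issuing from $z$, and let $M>0$. There is an admissible function $\tilde F$ such that

i) $\rho_m(F,\tilde F)<\kappa$, and $\tilde F=F$ near $X\cup X(F,C)$;

ii) $C\subset A(\tilde F)$, and its last points with respect to $\tilde F$ lie on a line through $\tilde z$;

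iii) for every pair in $C$, the additional matrices are positive definite and one of the additional points has distance greater than $M$ from $\tilde z$.

*Proof:*

The algorithm is invariant under a linear change of variables, and such a change alters distances and $\rho_m$ by bounded factors. We may thus assume $G=I$. Write the last points as $z+\lambda w$ with $\|w\|=1$ and $0<\lambda\le\lambda^*$. Let $G(x)\ge\mu I$.

The constants are chosen in the following order.

- Take radii $r,R$ suitable for $X\cup X(F,C)$. Take $\sigma\le r/4$ from Lemma 2 for $r,R,m,\kappa/2,\mu$.
- Put $r_1=\sigma/5$ and $R_1=4R$. Take $\sigma_1\le\min\{1,r_1/11\}$ from Lemma 2 for $r_1,R_1,m,\kappa/2,\mu/2$.
- Take $0<\tau<1$ with $\sigma_1/\tau>R_1+M+1$.
- Take $0<\omega<\sigma$ with $\lambda^*\omega<\tau\sigma^2/2$.

Because $n\ge2$, there are vectors $v,u$ with

$$\|v\|=\sigma,\quad v'w=-\omega,\qquad\|u\|=\sigma_1,\quad u'v=(1+\tau)\sigma_1^2.\tag{3.3}$$

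Finally choose $\tilde G$ with $0<\tilde G-I\le\sigma_1I$, with distinct eigenvalues, and with no eigenvector orthogonal to $u$. Then $u,\tilde Gu,\dots,\tilde G^{n-1}u$ span $E^n$.

Let $F_1$ be the modification of $F$ with data $(v,I)$. Its minimizer is $z_1=z-v$. In (3.1) we have $a=-\lambda\omega$ and $b=\sigma^2$. The factor in (2.3) is therefore

$$\alpha=\frac{\lambda\omega}{\lambda\omega+\sigma^2},\qquad0<\alpha<\frac\tau2.\tag{3.4}$$

The new matrix $I+vv'/(a-b)$ is positive definite. The next point is $z-\alpha v$, where the gradient is $(1-\alpha)v$. By (2.4) the update at this point is defined and yields the matrix $I$. The following iterate is $z_1$. Thus, with respect to $F_1$, every pair in $C$ has last matrix $I$ and last point $z_1+(1-\alpha)v$.

The shell $2r_1<\|x-z_1\|<R_1/2$ contains the set $r\le\|x-z\|\le R$. Since $\alpha<1/2$, it also contains $z$ and $z-\alpha v$. So $r_1,R_1$ are suitable for $F_1$ and $X\cup X(F_1,C)$. Let $\tilde F$ be the modification of $F_1$ with these radii and data $(u,\tilde G)$. Then i) holds.

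At $z_1$ we now have $b=\sigma_1^2$ and $a=(1-\alpha)(1+\tau)b$. By (3.4),

$$b<a<(1+\tau)b.$$

Hence the new matrix is $I+\theta uu'$ with $\theta>0$. The next step is a multiple of $u$ whose length exceeds $\sigma_1/\tau$.

Consider the algorithm for the quadratic $\tilde Q$, started at $z_1$ with this matrix, and number its iterates from zero. We have

$$K_0=(I-\tilde G^{-1})+\theta uu'>0.$$

By Lemma 1 ii) and iii), the triple is regular, all matrices are positive definite, and $x_n$ lies on a line through $\tilde z$ that does not depend on the pair.

It remains to show that these iterates lie in $U(\tilde F)$. The point $x_1$ has distance greater than $R_1+M+1$ from $z_1$. So it lies in $U(\tilde F)$, and its distance from $\tilde z$ exceeds $M$ because $\|\tilde z-z_1\|\le\sigma_1\le1$.

The vector $y_0$ is a multiple of $\tilde Gu$. In (2.6) choose $t$ so that $u'(\xi-ty_0)=0$. Then $\|\xi-ty_0\|\le3\|\xi\|$, because $I\le\tilde G\le2I$. The term containing $\theta$ drops out, and we obtain $\|K_1\|\le9$. For $j\ge1$, Lemma 1 now gives

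$$\|x_{j+1}-z_1\|\le\|K_ju\|+\|\tilde z-z_1\|\le10\sigma_1<r_1.$$

This proves ii) and iii). ∎

From now on we fix a probability measure $\nu$ with a positive density on the pairs, and a sequence of positive numbers $\varepsilon_j\to0$. Changing finitely many terms does not affect the theorems below, so we assume $\varepsilon_j\le1$. The next lemma combines the two preceding ones and also accounts for the pairs outside $T(F)$.

**Lemma 5**

Let $C_0$ be as in Lemma 3 and let $k\ge1$. There are an admissible function $\tilde F$, compact sets of pairs $C$ and $D$, and numbers $0<\delta,\delta^*<1/k$ such that $\rho_m(F,\tilde F)<\kappa$, $\tilde F=F$ near $X\cup X(F,C_0)$, and the algorithm applied to $\tilde F$ has the following properties.

i) $C\subset A(\tilde F)$ contains a neighborhood of $C_0$, and its last points lie on a line through $\tilde z$. Every trajectory from $C$ has a point with $\|x_j-\tilde z\|>k$. For the pairs in $C_0$ the additional matrices are positive definite.

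ii) $D$ is a finite union of compact sets. On each of them, for a fixed index $j$, either the algorithm breaks down at $x_j$, or $j\ge k$ and $\|x_j-\tilde z\|>k\varepsilon_j$.

iii) $\nu(C\cup D)>1-\kappa$ and $\nu(C)>\nu(T(F))-\kappa$.

iv) $C$ occupies a fraction greater than $1-1/k$ of the volume of $V(\tilde F,\delta,\delta^*)$.

*Proof:*

Let $U(F)$ contain the ball of radius $2r$ about $z$. Choose $J\ge k$ such that $k\varepsilon_j<r$ for all $j\ge J$.

Consider a pair outside $T(F)$ with $x_0\ne z$. By Lemma 1 i), an infinite trajectory cannot remain in $U(F)$ from some index on. So there is a first index $j$ at which the algorithm breaks down, or at which $j\ge J$ and $\|x_j-z\|\ge2r$. The pairs with a given index and a given alternative form a Borel set. By inner regularity, a finite union $D$ of compact subsets of these sets contains all pairs outside $T(F)$ up to $\nu$-measure less than $\kappa/2$. The points $x_0,\dots,x_j$ belonging to $D$ form a compact set that does not contain $z$. We add it to $X$.

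Fix $\delta<\min\{1/k,1/\|G\|\}$. Almost every pair gives a regular triple for $Q$, and its errors $x_j-z$ are homogeneous in $x_0-z$. By bounded convergence, the fraction of $V(F,\delta,\delta^*)$ occupied by $T(F)$ tends to one as $\delta^*\to0$. Fix $\delta^*<1/k$ such that this fraction exceeds $1-1/(2k)$.

Let $\nu^*$ be the sum of $\nu$ and the normalized Lebesgue measure on $V(F,\delta,\delta^*)$. Apply Lemma 3, and then Lemma 4 with $M=k$, both with a tolerance less than $\min\{\kappa,r\}/2$. This gives i), ii) and iii). The set $V(\tilde F,\delta,\delta^*)$ is a translate of $V(F,\delta,\delta^*)$ by an amount that tends to zero with the tolerance. A sufficiently small tolerance therefore gives iv) as well. ∎

We can now prove the main result.

**Theorem 1**

Let $n\ge2$, $m\ge3$ and $0<\varepsilon<1/2$, and let $\nu$ and $\{\varepsilon_j\}$ be as above. There are a uniformly convex function $F\in C^\infty(E^n)$ with

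$$\rho_m\bigl(F,\tfrac12\|x\|^2\bigr)\le\varepsilon$$

and an open set $\Omega$ of pairs with the following properties, where $z$ is the minimizer of $F$.

i) From every pair in $\Omega$ the algorithm generates an infinite sequence, $H_j$ is positive definite for all large $j$, and

$$\limsup_{j\to\infty}\|x_j-z\|=\infty.$$

ii) $\nu(\Omega)>1-\varepsilon$. Moreover there are $\delta_k,\delta_k^*\to0$ such that the fraction of $V(F,\delta_k,\delta_k^*)$ occupied by $\Omega$ tends to one.

iii) From almost every pair the algorithm either breaks down or generates an infinite sequence with

$$\limsup_{j\to\infty}\frac{\|x_j-z\|}{\varepsilon_j}=\infty.$$

*Proof:*

Put $F_0=\frac12\|x\|^2$, $X_0=C_0=\emptyset$ and $\kappa_1=\varepsilon/2$. For $k=1,2,\dots$ apply Lemma 5 to $F_{k-1}$, $X_{k-1}$ and $C_{k-1}$, with $m+k$ in place of $m$ and $\kappa_k$ in place of $\kappa$. Denote the results by $F_k,C_k,D_k,\delta_k,\delta_k^*$. Let $z_k$ be the minimizer of $F_k$ and $G_k$ its Hessian there.

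Let $X_k$ be the union of $X_{k-1}$, $X(F_k,C_k)$ and the points $x_0,\dots,x_j$ belonging to $D_k$ in Lemma 5 ii). This set is compact and $\nabla F_k$ has no zero on it, so $z_k\notin X_k$.

Choose $\kappa_{k+1}\le\kappa_k/2$ so small that the strict inequalities in parts i), ii) and iv) of Lemma 5 remain true when $z_k$ and $G_k$ are moved by at most $2\kappa_{k+1}$. This is possible by compactness and by the continuity of volume under translation.

The points $z_k$ converge to a point $z$, and for each $i\ge2$ the derivatives $D^iF_k$ converge uniformly. Hence $F_k-F_k(0)$ converges, with all derivatives and uniformly on bounded sets, to a function $F\in C^\infty$. It satisfies $\rho_m(F,F_0)\le\varepsilon$ and has the minimizer $z$. Also $G_k\to G(z)$, and

$$\|z-z_k\|\le2\kappa_{k+1},\qquad\|G(z)-G_k\|\le2\kappa_{k+1},\qquad\nabla F=\nabla F_k\ \text{ on }X_k.\tag{3.5}$$

Put $\Omega=\bigcup_kC_k$. This set is open, because $C_{k+1}$ contains a neighborhood of $C_k$. A pair in $\Omega$ belongs to $C_k$ for all large $k$. By (3.5), its trajectory for $F$ agrees with its trajectory for $F_k$ up to the arrival at $z_k$. That piece contains a point with $\|x_j-z\|>k$, and all matrices added at later stages are positive definite. This proves i).

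By Lemma 1 iv), $\nu(T(F_0))=1$. Hence $\nu(C_1)>1-\varepsilon$. The rest of ii) follows from Lemma 5 iv) and (3.5).

Since $\sum_k\kappa_k<\infty$, the Borel–Cantelli lemma shows that almost every pair lies in $C_k\cup D_k$ for all large $k$. If such a pair is in $\Omega$, then iii) follows from i). Otherwise it lies in $D_k$ for all large $k$. By (3.5), either the algorithm for $F$ breaks down, or for each large $k$ it produces a point $x_j$ with $j\ge k$ and $\|x_j-z\|>k\varepsilon_j$. This proves iii). ∎

**Corollary**

Let $n\ge2$. A member of Ritter's class satisfies $\beta_1+\beta_2\ne0$ if and only if, for every $F$ satisfying his assumption, it terminates at $z$ or converges superlinearly to $z$ from a set of pairs of positive measure.

*Proof:*

One direction is the theorem of [10]. The other follows from Theorem 1 iii) with $\varepsilon_j=1/(j+1)$. ∎

The unbounded sequences of Theorem 1 pass through the points $z_k$, so they have a subsequence converging to $z$. The method can also be kept from approaching $z$ at all.

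**Theorem 2**

Theorem 1 remains true, with a different $F$ and $\Omega$, if part i) is replaced by the following statement. From every pair in $\Omega$ the algorithm reaches a point $x_{j+1}\ne z$ with $a_j=0\ne b_j$, so that the matrix (2.2) annihilates $g_{j+1}$.

*Proof:*

At every stage take $C_0=\emptyset$ in the proof of Lemma 5. When Lemma 3 has produced $C$, apply it once more with $C$ in place of $C_0$. This gives a compact set $C'$ that contains a neighborhood of $C$ and whose last points lie on a line through the current minimizer. Let $w$ be the direction of this line.

Instead of using Lemma 4, make one modification with data $(v,G)$, where $G$ is the current Hessian at the minimizer, $v\ne0$ is small and $v'w=0$. By (3.1), $a=0<b$ for every pair in $C'$. Add these trajectories, including their end point, to $X_k$. Let $\Omega$ be the union of the interiors of the sets $C'$. The remaining arguments are unchanged. ∎

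## 4. Typical functions

Fix $0<\mu<\eta$ and $L>0$. Let $\mathcal L$ be the set of all $F\in C^2(E^n)$ with $F(0)=0$ and

$$\mu I\le G(x)\le\eta I,\qquad\|G(x)-G(y)\|\le L\|x-y\|\qquad\text{for all }x,y.\tag{4.1}$$

We give $\mathcal L$ the topology of $C^2$ convergence on bounded sets. It is then completely metrizable, and $z$ and $G(z)$ depend continuously on $F$. We say that $F$ satisfies (4.1) *strictly* if it does so with a larger $\mu$ and with smaller $\eta$ and $L$.

**Lemma 6**

The admissible functions in $\mathcal L$ that satisfy (4.1) strictly are dense in $\mathcal L$.

*Proof:*

Additive constants may be ignored. By mollifying and taking a convex combination with $\frac14(\mu+\eta)\|x\|^2$, we reduce the problem to approximating a smooth $F$ that satisfies (4.1) strictly. Let $Q$ be its Taylor polynomial of degree two at $z$, and put $h=F-Q$. Then

$$\|D^ih(x)\|\le\|x-z\|^{2-i}\min\{\eta,L\|x-z\|\},\qquad i=0,1,2.\tag{4.2}$$

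Let $\phi_0$ be a smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $\Lambda\ge1$ put

$$\phi(x)=\phi_0\bigl(\Lambda^{-1}\log\|x-z\|\bigr),\qquad\tilde F=Q+\phi h,$$

with $\phi(z)=0$. We have $\|D^i\phi(x)\|\le c\Lambda^{-1}\|x-z\|^{-i}$ for $i=1,2,3$. By (4.2) and the product rule,

$$D^2\tilde F=(1-\phi)G+\phi\,G(x)+O(\Lambda^{-1}),\qquad D^3\tilde F=\phi\,D^3F+O(\Lambda^{-1})$$

uniformly in $x$. For large $\Lambda$, the function $\tilde F$ therefore satisfies (4.1) strictly. It is admissible because $\phi$ vanishes near $z$ and outside a ball. It equals $F$ for $e^{-\Lambda}\le\|x-z\|\le e^\Lambda$, and (4.2) shows that it tends to $F$ in $C^2$ on bounded sets. ∎

**Theorem 3**

Let $n\ge2$ and let $\{\varepsilon_j\}$ be a sequence of positive numbers tending to zero. Every $F$ in a residual subset of $\mathcal L$ has the following properties.

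i) From almost every pair the algorithm either breaks down or generates an infinite sequence for which at least one of $\{H_j\}$, $\{H_j^{-1}\}$ and $\{\|x_j-z\|/\varepsilon_j\}$ is unbounded.

ii) For every $k\geq1$ there are $0<\delta,\delta^*<1/k$ such that a fraction greater than $1-1/k$ of the pairs in $V(F,\delta,\delta^*)$ leads to an iterate with $\|x_j-z\|>k$.

*Proof:*

Let $S_k(F)$ be the set of pairs for which there is no breakdown and

$$\|H_j\|\le k,\qquad\|H_j^{-1}\|\le k,\qquad\|x_j-z\|\le k\varepsilon_j$$

for all matrices and points generated. Let $\mathcal O_k$ be the interior of the set of $F\in\mathcal L$ that satisfy $\nu(S_k(F))<1/k$ and have property ii) for this $k$. The sets $S_k(F)$ increase with $k$. For $F\in\bigcap_k\mathcal O_k$ their union is therefore a null set, which is property i). It remains to show that each $\mathcal O_k$ is dense.

Take a function from Lemma 6 and apply Lemma 5 with $m=3$, $X=C_0=\emptyset$ and a small $\kappa<1/k$. After subtracting a constant we obtain a nearby function $\tilde F\in\mathcal L$, together with compact sets $C$ and $D$.

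Fix a pair in $C\cup D$. If its trajectory contains a point with $\|x_j-\tilde z\|>k\varepsilon_j$, the same is true for all nearby pairs and functions. Otherwise it ends in a breakdown, at which $H_jg_{j+1}\ne0$. For nearby pairs and functions the algorithm then either breaks down at the same index or computes $H_{j+1}$. If it computes $H_{j+1}$, there are two cases.

- If the original breakdown had $a_j=b_j$, then $\|H_{j+1}\|>k$ by (2.2).
- If it had $a_j=0\ne b_j$, then $\|H_{j+1}^{-1}\|>k$ by (2.3).

By compactness, $S_k(F)$ is disjoint from $C\cup D$ for all $F$ near $\tilde F$. Hence $\nu(S_k(F))<1/k$. In the same way, for all $F$ near $\tilde F$ every pair in $C$ leads to an iterate with $\|x_j-z\|>k$, and the inequality of Lemma 5 iv) persists. Thus $\tilde F\in\mathcal O_k$. ∎

The restriction $n\ge2$ is necessary, since for $n=1$ the algorithm is the secant method. We do not know whether the set $\Omega$ of Theorem 1 can have full measure; outside $\Omega$ only part iii) is proved. In Theorems 1 and 2 all derivatives of $F$ of order at least three vanish at $z$, being the limits of $D^iF_k(z_k)=0$. No claim is made about analytic functions, or about versions of the method that skip updates or control the step size.
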